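# A Short Proof of Uniform Equilibrium Convergence in Large-Scale Heterogeneous Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits static games in which each agent chooses an action from a compact interval in response to the average of the other agents' actions. The best response is assumed to be a contraction in this average and Lipschitz in a scalar parameter of the agent. Nekouei, Alpcan and Nair proved that, if the empirical distribution of the parameters converges to a continuous distribution, then the averages observed at equilibrium converge to a constant, uniformly over the agents. We prove their theorem, at full strength, from one three-line estimate and the Helly–Bray theorem. The proof uses no discretization, no auxiliary fixed point and no subsequence. It also gives an explicit error bound for every population of at least two agents.

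## I. INTRODUCTION

The Nash equilibrium of a game with many heterogeneous agents solves a large system of coupled equations. When the agents interact only through their average action, one expects a single scalar equation to replace this system in the large population limit.

Nekouei, Alpcan and Nair [1, Theorem 1] justified this replacement for contractive best responses. They showed that the averages observed by the agents at equilibrium converge uniformly to the solution of the scalar equation, which they call the asymptotic equilibrium mean (AEM). The present paper gives a shorter proof.

### A. Related work

The proof in [1] compares every agent with a reference agent and divides the parameter line into cells of width $\delta$. Three auxiliary lemmas then expand two quantities as infinite series over the cells and compare the series. Finally, the population size is sent to infinity and $\delta$ to zero.

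Haurie and Marcotte [2] studied the convergence of Nash equilibria to Wardrop equilibria. The papers [3] and [4] treat aggregative games through monotone variational inequalities. Blanchet and Carlier [5] and Lacker and Ramanan [6] identify limits of Nash equilibria as Cournot–Nash equilibria by weak convergence arguments on joint distributions of types and actions.

Arguments based on contraction are closer to ours. Parise and Ozdaglar [7] use a perturbation bound for equilibria of graphon games. Ying [8, Lemma 4] bounds, for an epidemic model, the change in a scalar mean-field fixed point when the parameter distribution changes. Inside [1] itself, Proposition 3 compares the equilibrium with a fixed point computed from the empirical distribution. That proposition, a perturbation bound of the kind in [8], and the Helly–Bray theorem together give the shortest proof that we can assemble from earlier results. We call it the *two-stage proof*.

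The tools used below are classical. The distance from a point to the fixed point of a contraction with constant $K$ is at most the distance the point is moved, divided by $1-K$; see Palais [9]. It is also customary in mean-field theory to consider the profile in which all agents respond to one common value; see, e.g., [10].

### B. Contributions

We apply the classical contraction estimate directly to the vector of averages observed by the agents, and test it at a *constant* vector. The resulting inequality already controls the worst agent and involves the parameters through one empirical average. The table shows which steps this removes.

| Step | Proof in [1] | Two-stage proof | This paper |
|---|---|---|---|
| Discretization and double limit | yes | no | no |
| Comparison of agents with each other | yes | yes | no |
| Auxiliary fixed point for each $n$ | no | yes | no |
| Number of contraction estimates | 1 | 2 | 1 |
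| Helly–Bray theorem | yes | yes | yes |

No result of [1] is assumed. The Helly–Bray theorem is proved in Appendix III, so that the whole argument is visible.

Section II sets up the model, and Section III states the convergence theorem. Section IV applies the same inequality to approximations of the equilibrium. Section V solves an example, and Section VI concludes. The proof of the main theorem is Appendix II.

## II. SYSTEM MODEL

We use the model of [1]. The game $\mathcal G_n$ has $n\ge2$ agents. Agent $i$ has a deterministic parameter $\alpha_i\in\mathbb R$, chooses $x_i\in[a,b]$, and receives the utility $u(x_i,z_{i,n},\alpha_i)$, where

$$
z_{i,n}=\frac1{n-1}\sum_{j\ne i}x_j
$$

is its *mean variable*. As in [1], the best response

$$
{\rm Br}(z,\alpha)=\arg\max_{a\le x\le b}u(x,z,\alpha)
$$

is a single-valued function from $\mathbb R^2$ to $[a,b]$. A profile $(x^\star_{i,n})_{i=1}^n$ is therefore a Nash equilibrium (NE) exactly when, for every $i$,

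$$
x^\star_{i,n}={\rm Br}(z^\star_{i,n},\alpha_i),
\qquad
z^\star_{i,n}=\frac1{n-1}\sum_{j\ne i}x^\star_{j,n}. \tag{1}
$$

The assumptions are also those of [1].

1. There is a constant $0<L_z<1$ with $|{\rm Br}(z,\alpha)-{\rm Br}(z',\alpha)|\le L_z|z-z'|$ for all $z,z',\alpha$.
2. There is a constant $L>0$ with $|{\rm Br}(z,\alpha)-{\rm Br}(z,\alpha')|\le L|\alpha-\alpha'|$ for all $z,\alpha,\alpha'$.
3. The empirical distribution functions $P_n(\alpha)=\frac1n\sum_{j=1}^n \mathbf 1_{\{\alpha_j\le\alpha\}}$ converge at every $\alpha\in\mathbb R$ to a continuous distribution function $P(\alpha)$.

*Remark 1:* The proof of Theorem 1 uses Assumption 2 only through the continuity of ${\rm Br}(z,\cdot)$, and it does not use the continuity of $P$.

## III. EQUILIBRIUM ANALYSIS

This section first records that the objects in the theorem are well defined, and then states the theorem.

*Definition 1 ([1]):* The AEM, denoted by $z^\star_{\rm AEM}$, is the solution of

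$$
z=\int_{\mathbb R}{\rm Br}(z,\alpha)\,dP(\alpha). \tag{2}
$$

**Lemma 1.** *Under Assumption 1, each game $\mathcal G_n$ has exactly one NE. Under Assumptions 1–3, equation (2) has exactly one solution, and this solution lies in $[a,b]$.*

*Proof:* See Appendix I. ∎

Two quantities measure how well a trial value describes the finite game.

*Definition 2:* The *error* and the *residual* of a trial value $z\in[a,b]$ are

$$
D_n(z)=\max_{1\le i\le n}|z^\star_{i,n}-z|,
\qquad
r_n(z)=\frac1n\sum_{j=1}^n{\rm Br}(z,\alpha_j)-z .
$$

The residual can be evaluated without solving the game. The next theorem shows that it controls the error.

**Theorem 1.** *Under Assumption 1, for every $n\ge2$ and every $z\in[a,b]$,*

$$
D_n(z)\le\frac{n|r_n(z)|+(b-a)}{(n-1)(1-L_z)}. \tag{3}
$$

*Under Assumptions 1–3,*

$$
\lim_{n\to\infty}\ \max_{1\le i\le n}\left|z^\star_{i,n}-z^\star_{\rm AEM}\right|=0. \tag{4}
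$$

*Proof:* See Appendix II. ∎

Statement (4) is Theorem 1 of [1]. The term $n|r_n(z)|$ in (3) is the total discrepancy when all agents respond to $z$. The term $b-a$ accounts for the single action that an agent omits from its average.

The equilibrium strategies converge uniformly as well.

**Corollary 1.** *Under Assumptions 1–3,*

$$
\lim_{n\to\infty}\ \max_{1\le i\le n}\left|x^\star_{i,n}-{\rm Br}(z^\star_{\rm AEM},\alpha_i)\right|=0 .
$$

*Proof:* By (1) and Assumption 1, the maximum is at most $L_zD_n(z^\star_{\rm AEM})$. ∎

## IV. APPROXIMATING THE EQUILIBRIUM AT A PROCESSING CENTER

The results of this section are by-products and are not needed for Theorem 1. Since (3) holds for every trial value, it applies to any estimate in $[a,b]$ computed by a processing center. The first proposition is a converse to (3).

**Proposition 1.** *Under Assumption 1, $D_n(z)\ge |r_n(z)|/(1+L_z)$ for every $n\ge2$ and $z\in[a,b]$.*

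*Proof:* See Appendix IV. ∎

Thus the residual determines the error up to constant factors and an additive term of order $1/n$.

Next, suppose that agent $j$ reports a value $c_j\in\mathbb R$, such as a quantized version of $\alpha_j$.

**Proposition 2.** *Let Assumptions 1 and 2 hold, let $n\ge2$, and let $\tilde z$ satisfy $\tilde z=\frac1n\sum_j{\rm Br}(\tilde z,c_j)$. Then*

$$
D_n(\tilde z)\le\frac{L\sum_{j=1}^n|\alpha_j-c_j|+(b-a)}{(n-1)(1-L_z)} .
$$

*Proof:* See Appendix IV. ∎

Exact reports, $c_j=\alpha_j$, recover the $O(1/n)$ estimate of [1, Proposition 3].

*Remark 2:* Propositions 2 and 3 of [1], as stated, do not combine to give (4). The former bounds the distance from the empirical fixed point to the AEM by a multiple of $\mathsf E|\nu-\hat\nu_n|$, where $\nu\sim P$ and $\hat\nu_n\sim P_n$ are *independent*. This expectation equals $\int[P(1-P_n)+P_n(1-P)]\,d\alpha$. By Fatou's lemma, its lower limit is at least $2\int P(1-P)\,d\alpha>0$. For this reason the two-stage proof needs a different perturbation bound.

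## V. AN EXACTLY SOLVABLE EXAMPLE

Let $[a,b]=[-1,1]$ and $0<\lambda<1$, and let $\pi$ be the projection of $\mathbb R$ onto $[-1,1]$. Consider

$$
u(x,z,\alpha)=-\big(x-\lambda\pi(z)-(1-\lambda)\pi(\alpha)\big)^2,
$$

so that $L_z=\lambda$. Take parameters in $[-1,1]$ whose limiting distribution is uniform on that interval, and write $\bar\alpha_n=\frac1n\sum_j\alpha_j$. The system (1) is linear, and solving it gives

$$
z^\star_{i,n}=\bar\alpha_n-\frac{(1-\lambda)(\alpha_i-\bar\alpha_n)}{n-1+\lambda},
\qquad
r_n(z)=(1-\lambda)(\bar\alpha_n-z).
$$

Here $\bar\alpha_n\to0=z^\star_{\rm AEM}$. For fixed $z\ne0$ in $[-1,1]$, the ratio $D_n(z)/|r_n(z)|$ tends to $1/(1-\lambda)$. Hence the limiting coefficient of the residual in (3) cannot be reduced.

At $z=\bar\alpha_n$ the residual vanishes, while $nD_n(\bar\alpha_n)\to1-\lambda$. Hence a term of order $1/n$ is necessary.

## VI. CONCLUSIONS

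Under the assumptions of [1], the uniform convergence of the equilibrium mean variables follows from one contraction estimate at the agent farthest from the AEM, together with the convergence of one empirical average. The same estimate bounds the error of any trial value in a finite game.

## APPENDIX I: PROOF OF LEMMA 1

These are the standard arguments, also used in [1]. The map

$$
x\mapsto\Big({\rm Br}\Big(\tfrac1{n-1}\textstyle\sum_{j\ne i}x_j,\ \alpha_i\Big)\Big)_{i=1}^n
$$

sends $[a,b]^n$ to itself. Averaging does not increase the maximum norm, so Assumption 1 makes this map an $L_z$-contraction in that norm.

The right-hand side of (2) is well defined because ${\rm Br}(z,\cdot)$ is bounded and continuous. It takes values in $[a,b]$ and is an $L_z$-contraction in $z$. Banach's fixed point theorem gives both claims. ∎

## APPENDIX II: PROOF OF THEOREM 1

Fix $z\in[a,b]$ and put $h(\alpha)={\rm Br}(z,\alpha)-z$, so that $|h|\le b-a$. Let $i$ be an agent attaining the maximum $D=D_n(z)$. Then

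$$
\begin{aligned}
(n-1)D
&\overset{\rm(i)}{=}\Big|\sum_{j\ne i}\big({\rm Br}(z^\star_{j,n},\alpha_j)-z\big)\Big|\\
&\overset{\rm(ii)}{\le}(n-1)L_zD+\Big|\sum_{j\ne i}h(\alpha_j)\Big|\\
&\overset{\rm(iii)}{\le}(n-1)L_zD+n|r_n(z)|+(b-a).
\end{aligned}
$$

Step (i) is (1). Step (ii) replaces each $z^\star_{j,n}$ by $z$, which changes each term by at most $L_zD$. Step (iii) uses $\sum_{j\ne i}h(\alpha_j)=nr_n(z)-h(\alpha_i)$. Rearranging gives (3).

Now take $z=z^\star_{\rm AEM}$. The function $h$ is bounded and continuous and does not depend on $n$. By the Helly–Bray theorem and (2),

$$
r_n(z)=\int h\,dP_n\longrightarrow\int h\,dP=0 .
$$

The right-hand side of (3) therefore tends to zero, which proves (4). ∎

## APPENDIX III: THE HELLY–BRAY THEOREM

We use the following textbook statement, which is also invoked in [1]. Its usual proof by quantiles [11, Section 25] is included for completeness.

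*If distribution functions $P_n$ converge pointwise to a distribution function $P$, then $\int h\,dP_n\to\int h\,dP$ for every bounded continuous $h:\mathbb R\to\mathbb R$.*

For $t\in(0,1)$, let $q(t)=\min\{\alpha:P(\alpha)\ge t\}$, and define $q_n$ from $P_n$ in the same way. Since $q(t)\le\alpha$ exactly when $t\le P(\alpha)$, the function $q$ has distribution $P$ under Lebesgue measure on $(0,1)$. Likewise, $q_n$ has distribution $P_n$.

Let $t$ be a continuity point of the monotone function $q$. This excludes only countably many values.

- If $\alpha<q(t)$, then $P(\alpha)<t$. Hence $q_n(t)>\alpha$ for all large $n$.
- If $\alpha>q(t)$, then $\alpha\ge q(s)$ for some $s>t$, so $P(\alpha)>t$. Hence $q_n(t)\le\alpha$ for all large $n$.

Thus $q_n\to q$ almost everywhere. Bounded convergence gives

$$
\int h\,dP_n=\int_0^1h(q_n(t))\,dt\longrightarrow\int_0^1h(q(t))\,dt=\int h\,dP. \qquad ∎
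$$

## APPENDIX IV: PROOFS OF PROPOSITIONS 1 AND 2

### A. Proof of Proposition 1

Summing (1) over the agents gives $\sum_jz^\star_{j,n}=\sum_j{\rm Br}(z^\star_{j,n},\alpha_j)$. Therefore

$$
nr_n(z)=\sum_j\big({\rm Br}(z,\alpha_j)-{\rm Br}(z^\star_{j,n},\alpha_j)\big)+\sum_j\big(z^\star_{j,n}-z\big).
$$

The two sums are at most $nL_zD_n(z)$ and $nD_n(z)$ in absolute value, respectively. ∎

### B. Proof of Proposition 2

The value $\tilde z$ is an average of points of $[a,b]$, so (3) applies to it. By the equation for $\tilde z$ and Assumption 2,

$$
n|r_n(\tilde z)|=\Big|\sum_j\big({\rm Br}(\tilde z,\alpha_j)-{\rm Br}(\tilde z,c_j)\big)\Big|\le L\sum_j|\alpha_j-c_j| .
$$

Substituting this into (3) proves the claim. ∎

## REFERENCES

[1] E. Nekouei, T. Alpcan and G. Nair, "Nash equilibrium approximation under communication and computation constraints in large-scale non-cooperative games," in *Proc. Asian Control Conference*, 2017. Result numbers refer to arXiv:1704.05653.

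[2] A. Haurie and P. Marcotte, "On the relationship between Nash–Cournot and Wardrop equilibria," *Networks*, vol. 15, pp. 295–308, 1985.

[3] D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour and J. Lygeros, "Nash and Wardrop equilibria in aggregative games with coupling constraints," arXiv:1702.08789, 2017.

[4] P. Jacquot and C. Wan, "Nonsmooth aggregative games with coupling constraints and infinitely many classes of players," arXiv:1806.06230, 2018.

[5] A. Blanchet and G. Carlier, "From Nash to Cournot–Nash equilibria via the Monge–Kantorovich problem," arXiv:1404.5485, 2014.

[6] D. Lacker and K. Ramanan, "Rare Nash equilibria and the price of anarchy in large static games," arXiv:1702.02113, 2017.

[7] F. Parise and A. Ozdaglar, "Graphon games: A statistical framework for network games and interventions," arXiv:1802.00080, 2018.

[8] L. Ying, "Steady-state approximation error of heterogeneous mean-field models," arXiv:2606.09022, 2026.

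[9] R. S. Palais, "A simple proof of the Banach contraction principle," *J. Fixed Point Theory Appl.*, vol. 2, pp. 221–223, 2007.

[10] S. Grammatico, F. Parise, M. Colombino and J. Lygeros, "Decentralized convergence to Nash equilibria in constrained deterministic mean field control," arXiv:1410.4421, 2014.

[11] P. Billingsley, *Probability and Measure*, 3rd ed. Wiley, 1995.
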